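\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\poly}{poly}

\title{Agnostic Boosting under Log-Concave Marginals:\\
A Polynomial-Time Approximation Scheme for Functions of Halfspaces}
\author{Claude}
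\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic boosting reduces learning with arbitrary labels to weak learning. Its standard application, to halfspaces in $n$ dimensions, takes time $n^{\poly(1/\varepsilon)}$ to reach error $\opt+\varepsilon$, and lower bounds indicate that this cannot be avoided. In polynomial time, the natural goal is therefore error $(1+\mu)\opt+\varepsilon$ for an arbitrarily small constant $\mu$. Known algorithms with this guarantee rely on Gaussian or spherical structure in the features.

We obtain it under every log-concave feature distribution, for every Boolean function of a constant number of halfspaces, in time polynomial in $n$ and $1/\varepsilon$. The distribution is unknown, and the halfspaces need not pass through its mean. To our knowledge, no constant-factor guarantee was known in this generality even for one halfspace. Our booster grows a decision tree with hyperplane splits, so each distribution that it passes to the weak learner is again log-concave. The main work is a weak learner that remains efficient when one label is very rare. As an application, we get the same guarantee for regression with neural networks of constant size and any depth.
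\end{abstract}

\section{Introduction}
Fitting a halfspace to noisy data is statistically easy. With about $n/\varepsilon^2$ examples in $\R^n$, Empirical Risk Minimization comes within $\varepsilon$ of $\opt$, the error of the best halfspace. The same is true of any Boolean combination of a few halfspaces. The difficulty lies in carrying out the minimization, and agnostic boosting is meant to replace it with calls to a weak learner.

Ghai and Singh \cite{GS24} lowered the number of examples that this reduction consumes, and later work has nearly determined that number \cite{GS25,CHPS25,CHP26}. What the reduction delivers for a concrete class, however, depends on the weak learner. In the application to halfspaces in \cite{GS24}, which follows \cite{KK09}, the weak learner has edge $n^{-\poly(1/\varepsilon)}$, and the final algorithm runs in time $n^{\poly(1/\varepsilon)}$. We ask how accurate a boosted learner can be when its \emph{total} running time is polynomial.

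\paragraph{Additive guarantees.} Error $\opt+\varepsilon$ can be reached under any log-concave feature distribution, but the exponent of $n$ grows as $\varepsilon\to0$ \cite{KKMS08,KM13}. Statistical query and cryptographic lower bounds indicate that this is necessary, even for one halfspace and Gaussian features \cite{DKZ20,DKR23}. Without assumptions on the features, even error $O(\opt)+\varepsilon$ is hard under an average-case assumption \cite{Dan16}.

\paragraph{Multiplicative guarantees.} These lower bounds leave room for an approximation scheme: error $(1+\mu)\opt+\varepsilon$ in time $\poly(n,1/\varepsilon)$ for each fixed $\mu>0$. Daniely \cite{Dan15} gave one for origin-centered halfspaces on the sphere, and asked about log-concave distributions and about several halfspaces. Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM26} recently handled several halfspaces for Gaussian and Gaussian-smooth features. Log-concave distributions, which include the uniform distribution on every convex body, have been harder to treat. The best guarantee we know for them is $O(\opt)+\varepsilon$, for a single halfspace through the mean \cite{ABL17}.

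\emph{We give an approximation scheme for every log-concave distribution and every Boolean function of a constant number of arbitrary halfspaces.} Table~\ref{tab:compare} compares it with earlier results.

\begin{table}[t]
\centering\small
\def\arraystretch{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Features & Class & Error & Time\\ \hline
\cite{KK09,GS24} & hypercube & one halfspace & $\opt+\varepsilon$ & $n^{\poly(1/\varepsilon)}$\\ \hline
\cite{KKMS08,KM13} & log-concave & functions of $K$ halfspaces & $\opt+\varepsilon$ & $n^{C(K,\varepsilon)}$\\ \hline
\cite{Vem10} & log-concave & intersections, centered & $\varepsilon$, if $\opt=0$ & polynomial\\ \hline
\cite{ABL17} & log-concave & one halfspace, centered & $O(\opt)+\varepsilon$ & polynomial\\ \hline
\cite{Dan15} & sphere & one halfspace, centered & $(1+\mu)\opt+\varepsilon$ & polynomial\\ \hline
\cite{DIKM26} & Gaussian-smooth & functions of $K$ halfspaces & $(1+\mu)\opt+\varepsilon$ & polynomial\\ \hline
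Theorem~\ref{thm:main} & log-concave & functions of $K$ halfspaces & $(1+\mu)\opt+\varepsilon$ & polynomial\\ \hline
\end{tabular}
\caption{Guarantees for learning from random examples. ``Centered'' means that each bounding hyperplane passes through the mean. ``Polynomial'' means polynomial in $n$ and $1/\varepsilon$ for fixed $K$ and $\mu$.}
\label{tab:compare}
\end{table}

\subsection{Contributions and technical innovations}

{\bf Contribution 1: An Approximation Scheme.} Theorem~\ref{thm:main} makes no assumption on the labels, on the conditioning of the features, or on the position of the halfspaces. Its output is a decision tree with hyperplane splits and $\poly(1/\varepsilon)$ leaves, a number independent of $n$. We use a tree because its cells are convex, and conditioning on a convex set preserves log-concavity.

{\bf Contribution 2: A Weak Learner for Rare Labels.} The hard cells are those in which one label has tiny probability. There we must find a hyperplane that separates a noticeable part of the rare examples from the others. Theorem~\ref{thm:weak} does so whenever some function of $K$ halfspaces beats the constant prediction by a fixed factor.

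The central case is to find a thin slab holding a constant fraction of the rare examples, most of which may be adversarial. This resembles list-decodable subspace recovery, where known algorithms use sum-of-squares certificates of anti-concentration \cite{RY20,BK21}. We know of no such certificates for general log-concave distributions, and we use Poincar\'e inequalities and cumulants in their place. We do not assume the Kannan--Lov\'asz--Simonovits conjecture. The logarithmic bound of Klartag \cite{Kla23} suffices, because the expensive steps take place in a subspace of polylogarithmic dimension.

{\bf Contribution 3: Application to Neural Networks.} Theorem~\ref{thm:net} gives an approximation scheme for regression under absolute loss, against networks with a constant number of ReLU or threshold units. Depth, weights and biases are unrestricted.

\section{Related work}
Our booster is the top-down tree procedure of Kearns and Mansour \cite{KM99}, with their square-root criterion raised to a power slightly below one. Boosting by partitioning the feature space was brought to the agnostic setting by Kalai, Mansour and Verbin \cite{KMV08}. The boosters of \cite{KK09,GS24} relabel examples instead. They keep the feature distribution fixed, but need a weak learner whose additive tolerance shrinks with $\varepsilon$. Ours varies the distribution within the log-concave family, and needs only a fixed relative advantage.

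The closest result is that of \cite{DIKM26}, which also uses boosting. It has an explicit exponent, applies to further concept classes, and allows Gaussian-smooth distributions that are not log-concave. Neither result contains the other. For one halfspace on the hypercube, see \cite{CKSV25}. For noiseless functions of halfspaces under arbitrary distributions, see the subexponential algorithm of \cite{APS26}.

Several of our tools are adapted from earlier work. Reducing the dimension through the singular vectors of low-order tensors appears, for Gaussians, in \cite{DKKTZ21}. Iterating a Poincar\'e inequality to control polynomials appears in \cite{KSS18,LL22}. Our filter is a version of the multi-filter for list-decodable estimation \cite{DKS18,DKK20}. Contracting a tensor with a lucky Gaussian is a device from tensor decomposition \cite{GM15,MSS16}, and we analyze it as in the usual proof of the dual Sudakov inequality.

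\section{Problem setting}
The learner draws independent examples from a distribution $\cD$ on $\R^n\times\{\pm1\}$. The error of a classifier $h$ is $l_\cD(h)=\Pr_{\cD}[h(x)\ne y]$. Let $\cH_K$ consist of all functions
\[
x\mapsto \Gamma\big(\one[\ip{w_1}{x}\ge t_1],\dots,\one[\ip{w_K}{x}\ge t_K]\big),
\]
with arbitrary $w_i\in\R^n$, $t_i\in\R$ and $\Gamma:\{0,1\}^K\to\{\pm1\}$. Write $\opt=\inf_{f\in\cH_K}l_\cD(f)$.

Our only assumption is that $x$ has a \emph{log-concave} density, one of the form $e^{-\varphi}$ with $\varphi:\R^n\to\R\cup\{\infty\}$ convex.\footnote{A log-concave measure of lower dimension has such a density on its affine hull, which $n+1$ examples determine almost surely.} Running time is measured in real arithmetic, with eigendecompositions and Gaussian draws available at polynomial cost.

\section{The algorithm and main results}

{\bf Notations.} Fix $K\ge1$ and $\mu\in(0,1]$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on these two numbers. For a set $C\subseteq\R^n$, let $p_\pm(C)=\Pr_\cD[x\in C,\ y=\pm1]$. Then $e(C)=\min\{p_+(C),p_-(C)\}$ is the error contributed by $C$ when it receives its majority label.

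{\bf Potential function.} For a constant $\theta\in[1/2,1)$, let
\[
\Phi_\cD(C)=\big(p_+(C)\,p_-(C)\big)^{\theta/2}.
\]
Since $e(C)^\theta\le\Phi_\cD(C)$, we have for every $\tau>0$ that
\begin{equation}\label{eq:light}
e(C)\le\tau\quad\Longrightarrow\quad e(C)\le\tau^{1-\theta}\,\Phi_\cD(C).
\end{equation}
Thus cells of small error are harmless in total, however many there are, provided that the sum of the potentials stays bounded. An uninformative split increases this sum, because $\theta<1$. The weak learner has to find a split that decreases it.

\begin{theorem}[Weak learner]\label{thm:weak}
There are constants $\theta\in[1/2,1)$ and $c\in(0,1)$, and an algorithm $\mathcal W$, depending only on $K$ and $\mu$, with the following property. Let $\cD'$ have a log-concave feature density, and let $q$ be the probability of its less likely label. Suppose that $q\ge\tau>0$ and that $l_{\cD'}(f)\le(1-\mu/2)q$ for some $f\in\cH_K$. Given $\tau$ and examples from $\cD'$, the algorithm runs in time $(n/\tau)^{O(1)}$. With probability at least $1/4$ it returns a vector $u$ such that some halfspace $H=\{x:\ip ux>t\}$ satisfies
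\[
\Phi_{\cD'}(H)+\Phi_{\cD'}(\R^n\setminus H)\le(1-cq)\,\Phi_{\cD'}(\R^n).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Agnostic Boosting with Convex Cells}\label{alg:boost}
\begin{algorithmic}[1]
\STATE {\bf Inputs:} examples from $\cD$, accuracy $\varepsilon$, failure probability $\delta$.
\STATE Set $\tau=(\varepsilon/2)^{1/(1-\theta)}$, $\rho=c\tau^2$ and $T=\lceil2/\rho\rceil$. Start with the single cell $\R^n$.
\FOR{$T$ rounds}
\STATE For each cell $C$, run $\mathcal W$ on $\cD(\cdot\mid x\in C)$ independently $O(\log(T/\delta))$ times. Use rejection sampling, and abandon a run that exceeds a budget sufficient for cells of mass $\tau$.
\STATE For each cell $C$, each vector returned for it, and each halfspace $H$ normal to that vector, estimate the \emph{drop} $\Phi_\cD(C)-\Phi_\cD(C\cap H)-\Phi_\cD(C\setminus H)$ to within $\rho/4$ from a fresh sample.
\STATE If the largest estimate is at least $3\rho/4$, make that split. Otherwise leave the loop.
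\ENDFOR
\STATE {\bf Output} the tree $\overline h$ that gives each cell its majority label in a fresh sample.
\end{algorithmic}
\end{algorithm}

{\bf Description of the algorithm.} Algorithm~\ref{alg:boost} makes splits for as long as they lower the total potential. When it stops, each cell either has negligible error, or has a majority label that is within a factor $1+\mu$ of every $f\in\cH_K$ on that cell.

\subsection{Main result}

\begin{theorem}[Main result]\label{thm:main}
Fix $K\ge1$ and $\mu\in(0,1]$. Let $\cD$ be any distribution on $\R^n\times\{\pm1\}$ with a log-concave feature density, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm~\ref{alg:boost} outputs a tree $\overline h$ with $\varepsilon^{-O(1)}$ leaves such that
\[
l_\cD(\overline h)\le(1+\mu)\inf_{f\in\cH_K}l_\cD(f)+\varepsilon .
\]
Its running time and sample size are $(n\log(2/\delta)/\varepsilon)^{O(1)}$.
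\end{theorem}

\section{Sketch of the analysis}
Theorem~\ref{thm:main} follows quickly from Theorem~\ref{thm:weak} and \eqref{eq:light}, so we describe the weak learner. Let $\nu$ be the whitened feature distribution, let $D$ be the distribution of the features given the rare label, and put $\ell\approx\log(n/\tau)$.

{\bf From splits to cumulants (Lemma~\ref{lem:split}).} It is enough to find a direction in which a constant-order cumulant of $D$ differs from that of $\nu$ by a constant. In such a direction, either the two distribution functions differ or $D$ has a much heavier tail. Both give a good split.

The advantage of $f$ supplies a polyhedron $S$ that holds a constant fraction of $D$ and on which the rare label is the majority. The part of $D$ inside $S$ is then dominated by twice the log-concave distribution $\nu(\cdot\mid S)$. If $D$ has a large second moment, an eigenvector gives the direction. If $\nu(S)$ is at least a constant, two rounds of dimension reduction leave a space small enough to search. Otherwise $\nu(\cdot\mid S)$ is very thin in some unknown direction $w$ (Lemma~\ref{lem:thin}).

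{\bf The thin case (Lemmas~\ref{lem:filter} and~\ref{lem:match}).} We reweight a sample from $D$ into a distribution $Q$ that keeps much of its mass in $S$. Along with $Q$ we build a subspace $V$ of dimension $\ell^{O(1)}$, with two properties.

First, $w\approx a+b$ with $a\in V$. As far as the low-order cumulants of $Q$ can tell, $\ip bx$ is log-concave and independent of $\ip ax$. Second, $Q$ satisfies a Poincar\'e inequality for polynomials on $V$, with constant $O(\log\ell)$. This lets us guess a subspace $E\subseteq V$ of dimension $(\log\ell)^{O(1)}$ containing a vector $a'$, such that $\ip ax$ has nearly the cumulants of $\ip{a'}x$ plus an independent Gaussian.

So $\ip wx$ resembles a sum of three independent variables, two of which are log-concave. But it puts constant mass on a very short interval. The remaining variable $\ip{a'}x$ must therefore be far from log-concave, and $a'$ is the direction we want. Guessing and searching $E$ costs $\exp((\log\ell)^{O(1)})=O(n/\tau)$.

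\section{Applications}

\subsection{Agnostically learning halfspaces}
With $K=1$ and $\mu=1$, Theorem~\ref{thm:main} learns an arbitrary halfspace to error $2\opt+\varepsilon$ under every log-concave distribution, in time bounded by a fixed polynomial. Smaller values of $\mu$ give an approximation scheme. Since $(1+\mu)\opt\le\opt+\mu$, the lower bounds of \cite{DKZ20,DKR23} are evidence that the running time cannot also be polynomial in $1/\mu$.

\subsection{Agnostically learning neural networks}
Let $\mathcal N_s$ be the class of real functions computed by feedforward networks with an affine output and $s$ hidden units, each a ReLU or a threshold gate.

\begin{theorem}\label{thm:net}
Fix $s\ge1$ and $\mu\in(0,1]$. Let $(x,y)$ take values in $\R^n\times[0,1]$, where $x$ has a log-concave density. In time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, one can find a function $h$ that with probability at least $1-\delta$ satisfies
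\[
\E|h(x)-y|\le(1+\mu)\inf_{F\in\mathcal N_s}\E|F(x)-y|+\varepsilon .
\]
\end{theorem}

\section{Conclusion}
Under log-concave features, functions of a fixed number of halfspaces can be learned in polynomial time to within any fixed factor above one of the optimal error, plus $\varepsilon$. Our argument leaves open how the exponent must depend on $K$ and $\mu$, whether the output can be taken in $\cH_K$, and whether corrupted features can be tolerated.

\newpage
\appendix
\section*{Appendix}

\paragraph{Limitations.} The result is theoretical, and we report no experiments. The exponent of the running time comes from a compactness argument (Lemma~\ref{lem:moment}), and we give no explicit bound on it. The learner is improper. Discrete distributions, including the hypercube treated in \cite{GS24}, are not covered.

\paragraph{Organization of the appendix.} Appendix~\ref{app:aux} states the outside facts that we use and proves three auxiliary lemmas. Appendix~\ref{app:weak} proves Theorem~\ref{thm:weak}. Appendix~\ref{app:main} proves Theorems~\ref{thm:main} and~\ref{thm:net}.

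\section{Proofs of auxiliary lemmas}\label{app:aux}
For vectors and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. For a symmetric tensor $M$, we write $M[v_1,\dots,v_i]$ for its contraction with $v_1,\dots,v_i$, and $M[u^j]$ for its contraction with $j$ copies of $u$. The orthogonal projection onto $V$ is $\Pi_V$.

The $j$-th cumulant tensor $\kappa_j^Q$ of a distribution $Q$ is the $j$-th derivative at zero of $\psi_Q(z)=\log\E_Qe^{\ip zx}$. Every distribution for which we use $\psi_Q$ has it finite near zero. The number $\kappa_j^Q[u^j]$ is the $j$-th cumulant of $\ip ux$. Cumulants add over independent variables, and the first $d$ cumulants and the first $d$ moments are fixed polynomials in each other. We call $Q$ \emph{$(\Lambda,d)$-Poincar\'e} if $\Var_Q g\le\Lambda\,\E_Q\|\nabla g\|^2$ for all polynomials $g$ of degree at most $d$.

\begin{fact}\label{fact:lc}
Let $P$ have a log-concave density on $\R^k$. Below, $C$ is an absolute constant.
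\begin{enumerate}[nosep,label=\Roman*.]
\item \cite{LV07} The marginals of $P$, and its restrictions to convex sets of positive mass, are log-concave.
\item \cite{LV07} If $k=1$ and the variance is $s^2$, the density is at most $1/s$ and $P(|x-\E x|>ts)\le e^{1-t}$. If $P$ has mean zero and identity covariance, its density is at most $C_k$ everywhere and at least $1/C_k$ on the ball of radius $1/9$ about zero. Here $C_k$ depends only on $k$.
\item \cite{CW01} If $g\neq0$ is a polynomial of degree at most $d$, then $P(|g|\le t\|g\|_{L_2(P)})\le Cd\,t^{1/d}$. Also $\|g\|_{L_p(P)}\le(Cdp)^d\|g\|_{L_2(P)}$ for $p\ge2$.
\item \cite{Kla23} For every $d$, $P$ is $(C\log(2k)\|\Cov P\|_{\rm op},\,d)$-Poincar\'e.
\end{enumerate}
\end{fact}

We call a log-concave $\nu$ \emph{round} if $\Cov\nu\succeq I/2$ and $\E_\nu xx^\top\preceq2I$. In that case Fact~\ref{fact:lc}.II gives, for every unit $u$ and every interval $J$,
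\begin{equation}\label{eq:round}
\nu(\ip ux\in J)\le2|J|,\qquad \nu(|\ip ux|>t)\le e^{2-t/2},\qquad \E_\nu|\ip ux|^j\le(16j)^j .
\end{equation}

The first lemma is the classical method of moments. Let $F^\eta$ denote the closed $\eta$-neighborhood of a set $F$.

\begin{lemma}\label{lem:moment}
For all $K,A,\eta>0$ there are $d$ and $\xi_0>0$ with the following property. Let $Y,Z$ be random vectors in $\R^k$, $k\le K$, with finite moments. Suppose that for every unit $u$, the first $d$ cumulants of $\ip uY$ and $\ip uZ$ differ by at most $\xi_0$, and that $\E\ip uY^j\le(Aj)^j$ for even $j\le d$. Then $\Pr[Z\in F]\le\Pr[Y\in F^\eta]+\eta$ for every Borel set $F$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(Y_i,Z_i)$ in a common dimension with $d=i$ and $\xi_0=1/i$. Each fixed moment is eventually bounded along both sequences. So along a subsequence they converge weakly, together with all moments, to some $Y$ and $Z$. In each direction the limits have equal moments, and those of $Y$ have a generating function that is finite near zero. Hence $Y$ and $Z$ have the same law, by the Cram\'er--Wold theorem. The Prokhorov distance between $Y_i$ and $Z_i$ therefore tends to zero, a contradiction.
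\end{proof}

\begin{lemma}\label{lem:cum}
Let $Q$ be $(\Lambda,d)$-Poincar\'e with $\Lambda\ge1$. Below, $C_d$ depends only on $d$.
\begin{enumerate}[nosep,label=\Roman*.]
\item For $2\le j\le d$ and every $v$, $\|\kappa_j^Q[v]\|\le C_d\Lambda^{d/2}\|v\|$.
\item Suppose that $B\ge1$ and that $\E_{Q'}g^2\le B\,\E_Qg^2$ for all $g$ of degree at most $d$. Then $\|\kappa_j^{Q'}-\kappa_j^Q\|\le C_d(B\Lambda)^{d/2}$ for $1\le j\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the Appell polynomials $\mathcal A_j(x)$, which take values in symmetric $j$-tensors, by
\[
e^{\ip zx-\psi_Q(z)}=\sum_{j\ge0}\mathcal A_j(x)[z^j]/j!.
\]
Taking expectations shows that $\E_Q\mathcal A_j=0$ for $j\ge1$. Differentiating in $x$ shows that $\partial_i\ip{\mathcal A_j}{G}=j\ip{\mathcal A_{j-1}}{G[e_i]}$ for symmetric $G$. The Poincar\'e inequality and induction on $j$ now give
\begin{equation}\label{eq:appell}
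\E_Q\ip{\mathcal A_j}{G}^2\le(j!)^2\Lambda^j\|G\|^2\qquad(j\le d).
\end{equation}
Comparing coefficients in $\E_Q[\ip vx e^{\ip zx-\psi_Q(z)}]=\ip v{\nabla\psi_Q(z)}$ gives, for $j\ge2$,
\[
\ip{\kappa_j^Q[v]}{G}=\Cov_Q\big(\ip vx,\ip{\mathcal A_{j-1}}G\big).
\]
Part I follows from Cauchy--Schwarz, \eqref{eq:appell}, and $\Var_Q\ip vx\le\Lambda\|v\|^2$.

For Part II, let $M_j=\E_{Q'}\mathcal A_j$. The hypothesis and \eqref{eq:appell} give $\|M_j\|\le j!\,(B\Lambda)^{j/2}$ for $1\le j\le d$. Moreover $\psi_{Q'}(z)-\psi_Q(z)=\log(1+\sum_{j\ge1}M_j[z^j]/j!)$. Expanding the logarithm writes $\kappa_j^{Q'}-\kappa_j^Q$ as a fixed linear combination of symmetrized products $M_{j_1}\otimes\dots\otimes M_{j_i}$ with $j_1+\dots+j_i=j$. The norm of each product is at most the product of the norms.
\end{proof}

\begin{lemma}\label{lem:thin}
For all $K,R',\sigma>0$ there is $q_0\in(0,1)$ with the following property. Let $\nu$ be round, and let $S$ be an intersection of at most $K$ halfspaces with $0<\nu(S)<q_0$. If $P=\nu(\cdot\mid S)$ satisfies $\E_Pxx^\top\preceq R'I$, then $\Var_P\ip wx\le\sigma^2$ for some unit $w$.
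\end{lemma}
\begin{proof}
Project onto the span of the normals of $S$, so that the dimension is at most $K$. Suppose that $\Cov P\succeq\sigma^2I$. We bound $\nu(S)$ from below in terms of $K,R',\sigma$.

Let $p$ be the density of $\nu$, and let $z_0,z_1$ be the means of $\nu,P$. Apply Fact~\ref{fact:lc}.II to each distribution after whitening it. This gives $C_1=C_1(K,R',\sigma)$ such that $p(z_0)\ge1/C_1$, and
\[
\nu(S)/C_1\le p(z)\le C_1\nu(S)\qquad\text{whenever }\|z-z_1\|\le\sigma/10 .
\]
Put $s=\sigma/(10(\sqrt{R'}+\sqrt2))$ and $z_2=z_1+s(z_1-z_0)$. Then $\|z_2-z_1\|\le\sigma/10$ and $z_1=(z_2+sz_0)/(1+s)$. By log-concavity,
\[
(C_1\nu(S))^{1+s}\ge p(z_1)^{1+s}\ge p(z_2)\,p(z_0)^s\ge\nu(S)\,C_1^{-1-s}.
\]
Hence $\nu(S)\ge C_1^{-2(1+s)/s}$.
\end{proof}

\section{Proofs for the weak learner}\label{app:weak}
We work under the hypotheses of Theorem~\ref{thm:weak}. The algorithm guesses the less likely label, correctly with probability at least $1/2$. Call this label $+1$. It then whitens the features with their empirical mean and covariance. By Fact~\ref{fact:lc}.III and Chebyshev's inequality, polynomially many examples make the resulting feature distribution $\nu$ round with probability $0.99$. Halfspaces and potentials are unaffected by this affine change of coordinates.

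Let $D$ and $D_-$ be the laws of $x$ given $y=+1$ and $y=-1$. Then $\nu=qD+(1-q)D_-$, $D\le\nu/q$ and $D_-\le2\nu$. Put $\ell=3+\log(n/\tau)$. For $g$ of degree at most $d=O(1)$, H\"older's inequality and Fact~\ref{fact:lc}.III give
\begin{equation}\label{eq:dom}
\E_Dg^2\le\big(\tau^{-1}\E_\nu|g|^{2\ell}\big)^{1/\ell}\le\ell^{O(1)}\,\E_\nu g^2 .
\end{equation}

\paragraph{Constants.} Set
\[
\beta=\frac{\mu}{2^{K+1}},\quad \zeta=\frac{\beta^2}{1000},\quad R=\frac{10}{\beta},\quad \eta=\frac{\zeta^2}{\sqrt{8R}},\quad r=\Big\lceil\frac5{\zeta\eta^2}\Big\rceil,\quad A=\frac{300\sqrt R}{\beta\zeta}.
\]
Take $d\ge3$ and $\xi_0\le\zeta^2/8$ from Lemma~\ref{lem:moment} for $K,A,\eta$. Define
\[
T_j=\kappa_j^D-\kappa_j^\nu,\qquad \disc(u)=\max_{1\le j\le d}|T_j[u^j]| .
\]
Call a unit vector $u$ \emph{quiet} if $\disc(u)\le\xi_0$. After decreasing $\xi_0$ if necessary, \eqref{eq:round} and Lemma~\ref{lem:moment} show that every quiet $u$ satisfies
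\begin{equation}\label{eq:quiet}
|\E_D\ip ux^j-\E_\nu\ip ux^j|\le\tfrac12\quad(j\le d),\qquad D(\ip ux\in J)\le2|J|+5\eta
\end{equation}
for all intervals $J$. Finally let $\xi=2^{-d-4}\xi_0$. All these constants depend only on $K$ and $\mu$.

\subsection{From cumulants to splits}

\begin{lemma}\label{lem:split}
There are constants $\theta\in[1/2,1)$ and $c\in(0,1)$ such that every unit $u$ with $\disc(u)\ge\xi_0/8$ satisfies the conclusion of Theorem~\ref{thm:weak}.
\end{lemma}
\begin{proof}
Let $Z=\ip ux$. For a halfspace $H$ put $a=D(H)$ and $b=D_-(H)$. We need a halfspace normal to $u$ for which
\[
\Psi:=(ab)^{\theta/2}+((1-a)(1-b))^{\theta/2}\le1-cq .
\]
Hyperplanes have measure zero, so $H$ may face either way.

{\bf Case A: $D$ has a heavy tail.} Suppose that $a\ge e^{-t/16}$ for some $t\ge50$ and $H=\{\pm Z>t\}$. By \eqref{eq:round}, $\nu(H)\le e^{2-t/4}a^4\le\frac12(a/8)^4$. Thus $b\le(a/8)^4$. Also $qa\le\nu(H)\le a^4$, so $a\ge q$. For every $\theta\ge1/2$,
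\[
\Psi\le b^{1/4}+(1-a)^{1/4}\le a/8+1-a/4\le1-q/8 .
\]

{\bf Case B: otherwise.} Now both tails of $Z$ are $O(e^{-t/16})$ under $D$ and under $\nu$, so its first $d$ moments are $O(1)$ under both. Let $\gamma=\max_t|D(Z>t)-\nu(Z>t)|$. For $j\le d$,
\[
|\E_DZ^j-\E_\nu Z^j|\le\int_\R j|t|^{j-1}\min\{\gamma,O(e^{-|t|/16})\}\,dt .
\]
The right side tends to zero with $\gamma$. Since $\disc(u)\ge\xi_0/8$, it follows that $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. As $D-\nu=(1-q)(D-D_-)$, some $H=\{Z>t\}$ has $|a-b|\ge\gamma_0$. We use concavity and the inequality $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}$ to get
\[
\Psi\le2^{1-\theta}(1-\gamma_0^2)^{\theta/2}.
\]
Choose $\theta<1$ so close to one that this is at most $1-\gamma_0^2/4$, and take $c=\gamma_0^2/8$.
\end{proof}

\subsection{The procedure and its sample}
For symmetric tensors $M_1,\dots,M_s$ of positive orders, consider the linear map $v\mapsto(M_1[v],\dots,M_s[v])$. Let $\Top(M_1,\dots,M_s)$ be the span of its right singular vectors with singular value above $\xi/2$. Then
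\begin{equation}\label{eq:top}
\dim\Top\le4\xi^{-2}\textstyle\sum_i\|M_i\|^2,\qquad \|M_i[v]\|\le\frac\xi2\|v\|\quad\text{for }v\perp\Top .
\end{equation}

The weak learner is Algorithm~\ref{alg:weak}. Its subroutines \textsc{Filter} and \textsc{Match} are given in Lemmas~\ref{lem:filter} and~\ref{lem:match}. A call is abandoned if it is undefined or exceeds the time bound proved for it. We let $\ell_*=(\log\ell)^{C_*}$ for a sufficiently large constant $C_*$.

\begin{algorithm}[ht]
\caption{The weak learner $\mathcal W$, after guessing the rare label and whitening}\label{alg:weak}
\begin{algorithmic}[1]
\STATE For $j\le d$, compute estimates $\widehat\kappa_j$ of $\kappa_j^\nu$ and $\widehat T_j$ of $T_j$. Also estimate $\E_Dxx^\top$.
\STATE Let $\hD$ be the empirical distribution of $m=(n/\tau)^{O(1)}$ fresh examples from $D$.
\STATE Start a list with the line spanned by a top eigenvector of the estimate of $\E_Dxx^\top$.
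\STATE Let $U_1=\Top(\widehat T_j:j\le d)$ and $U_2=\Top(\widehat T_j|_{U_1}:j\le d)\subseteq U_1$. Add $U_2$ to the list.
\FOR{$\lceil e^{\ell_*}\rceil$ independent repetitions}
\STATE Let $(Q,V)=\textsc{Filter}(\hD)$. Add the line spanned by a bottom eigenvector of $\Cov Q$.
\STATE Add the subspace $E\subseteq V$ that \textsc{Match} returns for the marginal of $Q$ on $V$.
\ENDFOR
\STATE Take a $\frac1{2d}$-net of the unit sphere in each listed subspace of dimension at most $\ell_*$.
\STATE {\bf Output} the net point $u$ that maximizes $\max_{j\le d}|\widehat T_j[u^j]|$.
\end{algorithmic}
\end{algorithm}

Monomials of degree at most $d$ have second moment $O(1/\tau)$ under $D$ and $\nu$. So with $(n/\tau)^{O(1)}$ examples, all estimates in Line 1 are within $\xi/2$ in Euclidean norm with probability $0.99$. We condition on this.

\begin{claim}\label{cl:S}
There is an intersection $S$ of at most $K$ halfspaces such that $D(S)\ge\beta$ and $\nu(S)\le2q$. Moreover $D(F\cap S)\le2P(F)$ for all $F$, where $P=\nu(\cdot\mid S)$.
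\end{claim}
\begin{proof}
We have $l_{\cD'}(f)=q-p_+(f=1)+p_-(f=1)$, so $p_+-p_-$ is at least $\mu q/2$ on the set $\{f=1\}$. This set is a disjoint union of at most $2^K$ intersections of $K$ open or closed halfspaces. One of them, $S$, has $p_+(S)-p_-(S)\ge\beta q$. Then $D(S)\ge\beta$ and $\nu(S)\le2p_+(S)\le2q$. Finally $D(F\cap S)\le\nu(F\cap S)/q\le2P(F)$.
\end{proof}

The set $S$ and the log-concave distribution $P$ appear only in the analysis.

\begin{claim}\label{cl:sample}
With probability $0.99$, the following hold for all polynomials $g$ of degree at most $d$.
\begin{enumerate}[nosep,label=\Roman*.]
\item $\E_{\hD}g^2\le\E_Dg^2+\E_\nu g^2$ and $\E_{\hD}[g^2\one_S]\le3\E_Pg^2$.
\item $|\hD(F)-D(F)|\le\zeta$ when $F$ is $\{|g|\le1\}$, its complement, or the intersection of either with $S$.
\item Every measure $\omega\le\hD$ with $\omega(S)\ge\beta/2$ satisfies $\E_Pg^2\le O(1)\int g^2\,d\omega$.
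\end{enumerate}
\end{claim}
\begin{proof}
Let $(g_i)$ be an $L_2(\nu)$-orthonormal basis of these polynomials. It has at most $(n+1)^d$ elements, and $\E_D[g_i^2g_{i'}^2]=O(1/\tau)$ by Fact~\ref{fact:lc}.III. By Chebyshev's inequality, for $m$ large enough the Gram matrices of $(g_i)$ under $\hD$ and $D$ are within $1$ in Frobenius norm with probability $0.999$. This gives the first half of Part I. For the second half, repeat the argument with an $L_2(P)$-orthonormal basis multiplied by $\one_S$, and use Claim~\ref{cl:S}.

Part II is uniform convergence over a class of VC dimension $O((n+1)^d)$.

For Part III, Fact~\ref{fact:lc}.III gives a constant $t>0$ such that $F=\{|g|\le t\|g\|_{L_2(P)}\}$ has $P(F)\le\beta/16$ for $g\ne0$. Then $\hD(F\cap S)\le\beta/8+\zeta\le\beta/4$. Hence $\int g^2d\omega\ge\frac\beta4t^2\,\E_Pg^2$.
\end{proof}
We condition on this event as well.

\subsection{Filtering}
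Let $\omega\le\hD$ be a measure of total mass at least $\beta/2$, and let $Q$ be its normalization. Then $Q\le(2/\beta)\hD$. We associate with it a chain of subspaces $V_0\subseteq\dots\subseteq V_r$, given by
\[
V_0=\Top(\kappa_j^Q-\widehat\kappa_j:j\le d),\qquad
V_{i+1}=V_i+\Top(\kappa_j^Q[e]:2\le j\le d,\ e\in\mathcal B_i),
\]
where $\mathcal B_i$ is an orthonormal basis of $V_i$. Write $V(\omega)=V_r$.

\begin{claim}\label{cl:chain}
We have $\dim V(\omega)\le\ell^{O(1)}$. If $i<r$, $a\in V_i$, $b\perp V_{i+1}$ and $\|a\|,\|b\|\le1$, then for $2\le j\le d$,
\[
\big|\kappa_j^Q[(a+b)^j]-\kappa_j^Q[a^j]-\kappa_j^\nu[b^j]\big|\le(2^j-1)\xi .
\]
\end{claim}
\begin{proof}
By Claim~\ref{cl:sample}.I and \eqref{eq:dom}, $\E_Qg^2\le\ell^{O(1)}\E_\nu g^2$ for $g$ of degree at most $d$. By Fact~\ref{fact:lc}.IV, $\nu$ is $(O(\ell),d)$-Poincar\'e. Lemma~\ref{lem:cum} therefore bounds $\|\kappa_j^Q-\kappa_j^\nu\|$ by $\ell^{O(1)}$. For unit $e$ and $j\ge2$ it does the same for $\|\kappa_j^\nu[e]\|$, and hence for $\|\kappa_j^Q[e]\|$. By \eqref{eq:top}, $\dim V_0\le\ell^{O(1)}$ and $\dim V_{i+1}\le\ell^{O(1)}\dim V_i$. The dimension bound follows because $r$ is a constant.

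The definition of $\Top$ gives $\sum_{e\in\mathcal B_i}\|\kappa_j^Q[e,b]\|^2\le\xi^2/4$, so $\|\kappa_j^Q[a,b]\|\le\xi$. This bounds each of the $2^j-2$ mixed terms in $\kappa_j^Q[(a+b)^j]$. Since $b\perp V_0$, we also have $|\kappa_j^Q[b^j]-\kappa_j^\nu[b^j]|\le\xi$.
\end{proof}

We want $Q$ to satisfy a Poincar\'e inequality on its own subspace $V(\omega)$. Each reweighting changes that subspace. This causes no difficulty, because $P$ satisfies the inequality on every subspace of the same dimension.

\begin{lemma}[\textsc{Filter}]\label{lem:filter}
Suppose that $\E_Pxx^\top\preceq O(1)I$. There is a procedure that runs in time $(n/\tau)^{O(1)}$ and, with probability $\Omega(1)$, finds $\omega\le\hD$ with the following properties. We have $\omega(S)\ge\beta/2$, and the marginal of the normalization $Q$ on $V=V(\omega)$ is $(O(\log\ell),d)$-Poincar\'e.
\end{lemma}
\begin{proof}
Let $\omega\le\hD$ have $\omega(S)\ge\beta/2$, and let $g$ be a polynomial of degree at most $d$ in $\Pi_{V(\omega)}x$. We apply Claim~\ref{cl:sample}.I, then Fact~\ref{fact:lc}.IV to the marginal of $P$ on $V(\omega)$, and then Claim~\ref{cl:sample}.III to each partial derivative. This gives
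\begin{equation}\label{eq:inlier}
\int_S(g-\E_Pg)^2d\omega\le3\Var_Pg\le O(\log\ell)\,\E_P\|\nabla g\|^2\le\Lambda_0\int\|\nabla g\|^2d\omega
\end{equation}
for a fixed $\Lambda_0=O(\log\ell)$. Put $h=\sqrt{\Lambda_0/\zeta}$ and $\Lambda=202h^2/\zeta$.

The procedure starts from $\omega=\hD$, for which $\omega(S)\ge\beta-\zeta$. At each step it looks for a polynomial $g$ as above with
\[
\min_{t\in\R}\int(g-t)^2d\omega>\Lambda\int\|\nabla g\|^2d\omega .
\]
Both sides are quadratic forms in $g$, so this is an eigenvalue computation. If there is no such $g$, the procedure stops, and $Q$ is $(\Lambda,d)$-Poincar\'e on $V(\omega)$. Otherwise it scales $g$ so that $\int\|\nabla g\|^2d\omega=1$, which is possible by Claim~\ref{cl:sample}.III.

Call $t\in\R$ \emph{plausible} if $\omega(|g-t|\le h)\ge\beta/4$, and let $t^*=\E_Pg$. By \eqref{eq:inlier},
\begin{equation}\label{eq:cheb}
\omega(S\cap\{|g-t^*|>h\})\le\zeta ,
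\end{equation}
so $t^*$ is plausible. The procedure makes one of two updates.

{\bf Case A: all plausible points are within $10h$ of one another.} Take any plausible $t$. Multiply the weight of each point $x$ by $1-(g(x)-t)^2/\max_{x'}(g(x')-t)^2$, where $x'$ ranges over the support of $\omega$. At least one point leaves the support. We have
\[
\int_S(g-t)^2d\omega\le2\Lambda_0+200h^2\le\zeta\Lambda\le\zeta\int(g-t)^2d\omega .
\]
So at most a $\zeta$ fraction of the removed mass lies in $S$.

{\bf Case B: two plausible points are more than $10h$ apart.} Draw $x_0\sim Q$ and restrict $\omega$ to $\{|g-g(x_0)|\le2h\}$. This interval of values cannot meet the $h$-neighborhoods of both plausible points, so mass at least $\beta/4$ is removed. With probability at least $\beta/4$ we have $|g(x_0)-t^*|\le h$. In that event, \eqref{eq:cheb} shows that at most $\zeta$ is removed from $S$.

Case A occurs at most $m$ times, and Case B at most $4/\beta$ times. With probability at least $(\beta/4)^{4/\beta}$, every draw in Case B succeeds. Then, by induction on the steps, $\omega(S)\ge\beta-2\zeta-4\zeta/\beta\ge\beta/2$ throughout.
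\end{proof}

\subsection{Matching cumulants}

\begin{lemma}[\textsc{Match}]\label{lem:match}
Let $Q$ be a finitely supported, $(O(\log\ell),d)$-Poincar\'e distribution on $\R^N$, where $N\le\ell^{O(1)}$ and $\zeta^2I\preceq\Cov Q\preceq RI$. A polynomial-time procedure, given $Q$, outputs a random subspace $E$ of dimension $(\log\ell)^{O(1)}$ with the following property. For each fixed $a$ with $\|a\|\le1$, with probability at least $\exp(-(\log\ell)^{O(1)})$ there is $a'\in E$ such that
\[
\Var_Q\ip{a'}x\le\Var_Q\ip ax,\qquad |\kappa_j^Q[a'^{\,j}]-\kappa_j^Q[a^j]|\le\xi\quad(3\le j\le d).
\]
\end{lemma}
\begin{proof}
We may assume $N\ge1$. Change coordinates linearly so that $\Cov Q=RI$, and transform $a$ so that $\ip ax$ is unchanged. Then still $\|a\|\le1$, and the Poincar\'e constant grows by a factor of at most $R/\zeta^2$. Write $\kappa_j$ for $\kappa_j^Q$. By Lemma~\ref{lem:cum}.I, there is $L=(\log\ell)^{O(1)}$ with $\|\kappa_j[v]\|\le L\|v\|$ for $3\le j\le d$. Put
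\[
\epsilon=\xi/(4d),\qquad s=\lceil L^2/\epsilon^2\rceil,\qquad \lambda=2L\sqrt{2\log(2N)}/\epsilon .
\]

The procedure starts with $E_0=\{0\}$ and runs for $s$ rounds. In each round it draws $j$ uniformly from $\{3,\dots,d\}$, and a tensor $G$ of order $j-2$ with independent standard Gaussian entries. It forms the symmetric matrix $\kappa_j[G]/\lambda$. It obtains $E_{i+1}$ from $E_i$ by adding eigenvectors for the $\min\{s,N\}$ eigenvalues of largest absolute value. The output is $E=E_s$, of dimension at most $s^2$.

{\bf Guessing a contraction.} Fix $j$ and a tensor $U$ of order $j-2$ with $\|U\|\le1$. We claim that
\begin{equation}\label{eq:lucky}
\Pr\big[\|\kappa_j[G]/\lambda-\kappa_j[U]\|_{\rm op}\le\epsilon\big]\ge\tfrac12e^{-\lambda^2/2}.
\end{equation}
Write $\kappa_j[G]=\sum_JG_JM_J$, where the $M_J$ are the matrix slices of $\kappa_j$. For unit $v$ we have $\sum_J\|M_Jv\|^2=\|\kappa_j[v]\|^2\le L^2$. The Gaussian matrix series inequality \cite[Theorem 4.1.1]{Tro15} states that
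\[
\E\Big\|\sum_JG_JM_J\Big\|_{\rm op}\le\Big(2\log(2N)\Big\|\sum_JM_J^2\Big\|_{\rm op}\Big)^{1/2}.
\]
Hence the symmetric set $\mathcal K=\{G:\|\kappa_j[G]\|_{\rm op}\le\lambda\epsilon\}$ has Gaussian measure at least $1/2$. By symmetry,
\[
\Pr[G\in\lambda U+\mathcal K]=e^{-\lambda^2\|U\|^2/2}\,\E\big[\one_{\mathcal K}(G)\cosh\ip{\lambda U}G\big]\ge\tfrac12e^{-\lambda^2/2},
\]
which is \eqref{eq:lucky}.

{\bf Making progress.} Let $a_i=\Pi_{E_i}a$. Each $a_i$ lies in $E$ and meets the variance requirement, since $\|a_i\|\le\|a\|$. Suppose that $a_i$ fails the cumulant requirement for some $j$. We have
\[
\kappa_j[a^j]-\kappa_j[a_i^j]=\sum_{k=0}^{j-1}\kappa_j[a-a_i,\,a^k,\,a_i^{j-1-k}].
\]
So there are $v\in\{a,a_i\}$ and a tensor product $U$ of $j-2$ vectors from $\{a,a_i\}$ such that $M=\kappa_j[U]$ satisfies $|\ip v{M(a-a_i)}|>4\epsilon$. With conditional probability at least $e^{-\lambda^2/2}/(2d)$, the next round picks this $j$ and the event in \eqref{eq:lucky} occurs. Suppose that it does.

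Since $j\ge3$, we have $\|M\|\le L$, so all singular values of $M$ after the first $s$ are at most $\epsilon$. Those of $\kappa_j[G]/\lambda$ are then at most $2\epsilon$. It follows that $\|Mz\|\le3\epsilon\|z\|$ for $z\perp E_{i+1}$, and so $|\ip v{M(a-a_{i+1})}|\le3\epsilon$. Therefore $\|a_{i+1}-a_i\|>\epsilon/L$.

These increments are orthogonal, and their squared norms sum to at most one. So there are fewer than $s$ of them. Hence, with probability at least $(e^{-\lambda^2/2}/(2d))^s=\exp(-(\log\ell)^{O(1)})$, some $a_i$ meets both requirements.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Each net has $e^{O(\ell_*)}$ points, and $e^{O(\ell_*)}=O(e^\ell)=O(n/\tau)$. So Algorithm~\ref{alg:weak} runs in time $(n/\tau)^{O(1)}$.

We show that, with conditional probability $0.99$, some listed subspace of dimension at most $\ell_*$ contains a unit vector with $\disc\ge\xi_0/2$. This suffices for the following reason. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal \cite{Ban38}. Hence the maximum of $|T_j[u^j]|$ over a $\frac1{2d}$-net is at least half its maximum over the sphere. The output then has $\disc\ge\xi_0/4-\xi\ge\xi_0/8$, and Lemma~\ref{lem:split} applies. Counting the guess of the label and the events conditioned on, the success probability exceeds $1/4$.

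\paragraph{Case A: $\E_Dxx^\top\not\preceq3I$.} The eigenvector $u$ in Line 3 has $\E_D\ip ux^2>3-\xi>5/2$, while $\E_\nu\ip ux^2\le2$. By \eqref{eq:quiet} it is not quiet.

From now on assume that $\E_Dxx^\top\preceq3I$. Claim~\ref{cl:sample}.I gives
\begin{equation}\label{eq:second}
\E_{\hD}xx^\top\preceq5I .
\end{equation}
Claim~\ref{cl:sample}.III with $\omega=\hD$ then gives $\E_Pxx^\top\preceq R'I$ for a constant $R'$. Take $q_0$ from Lemma~\ref{lem:thin} for $K$, $R'$ and $\sigma^2=\zeta\eta^2/2$.

\paragraph{Case B: $\nu(S)\ge q_0$.} Let $F=\{f=1\}$. The assumption on $f$ says that $q(1-D(F))+(1-q)D_-(F)\le(1-\mu/2)q$. Since $q\le1/2$, this gives $D(F)-D_-(F)\ge\mu/2$, and hence $D(F)-\nu(F)\ge\mu/4$. The boundary of $F$ lies in $K$ hyperplanes, so \eqref{eq:round} gives
\[
\nu(F^\eta)+\eta\le\nu(F)+(4K+1)\eta<D(F).
\]
Apply Lemma~\ref{lem:moment} to the projections of $\nu$ and $D$ onto the span of the normals of $f$. It shows that some unit $w$ has $\disc(w)>\xi_0$.

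By Claim~\ref{cl:S} we have $q\ge q_0/2$, so $D\le O(1)\nu$. Lemma~\ref{lem:cum}.II and Fact~\ref{fact:lc}.IV give $\|T_j\|\le\ell^{O(1)}$, and so $\dim U_1\le\ell^{O(1)}$. The tensor $T_j|_{U_1}$ is the difference of the cumulant tensors of the two marginals on $U_1$, and the marginal of $\nu$ is $(O(\log\ell),d)$-Poincar\'e. The same reasoning thus gives $\dim U_2\le(\log\ell)^{O(1)}\le\ell_*$.

By \eqref{eq:top} and telescoping, projecting $w$ onto $U_1$ changes $T_j[w^j]$ by at most $d\xi$. So does the further projection onto $U_2$. Hence $\disc(\Pi_{U_2}w)\ge\xi_0-2d\xi\ge\xi_0/2$. Normalizing this vector does not decrease $\disc$.

\paragraph{Case C: $\nu(S)<q_0$.} By Lemma~\ref{lem:thin}, some unit $w$ has $\Var_P\ip wx\le\zeta\eta^2/2$. Let $t=\E_P\ip wx$. Chebyshev's inequality and Claims~\ref{cl:S} and~\ref{cl:sample}.II give
\begin{equation}\label{eq:atom}
\hD\big(S\cap\{|\ip wx-t|>\eta\}\big)\le2\zeta .
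\end{equation}
We show that one repetition of Lines 6 and 7 lists a subspace containing a unit vector that is not quiet, with probability at least $\exp(-(\log\ell)^{O(1)})$. For $C_*$ large enough, this finishes the proof.

Condition on the success of \textsc{Filter}, with output $\omega,Q$ and chain $V_0\subseteq\dots\subseteq V_r=V$. We have $\omega\le Q\le(2/\beta)\hD$, so $\E_Qxx^\top\preceq RI$ by \eqref{eq:second}. By \eqref{eq:round}, \eqref{eq:quiet} and Claim~\ref{cl:sample}, every quiet $u$ satisfies
\begin{equation}\label{eq:quietQ}
Q(\ip ux\in J)\le\tfrac2\beta(2|J|+6\zeta),\qquad \E_Q\ip ux^j\le\tfrac6\beta(16j)^j
\end{equation}
for all intervals $J$ and even $j\le d$.

Suppose first that the bottom eigenvector $u$ of $\Cov Q$ has eigenvalue below $\zeta^2$. Then $\ip ux$ has $Q$-mass at least $3/4$ on an interval of length $4\zeta$. Since $28\zeta/\beta<3/4$, $u$ is not quiet, and Line 6 lists it. So assume that $\Cov Q\succeq\zeta^2I$.

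\emph{A projection with large mass on a short interval.} The $r$ vectors $\Pi_{V_{i+1}}w-\Pi_{V_i}w$ are orthogonal, so one of them has squared norm at most $1/r$. For this $i$, let
\[
a=\Pi_{V_i}w,\qquad b=w-\Pi_{V_{i+1}}w,\qquad Z=\ip{a+b}x\ \text{ with }x\sim Q .
\]
By \eqref{eq:second}, $\hD(|\ip{w-a-b}x|>\eta)\le5/(r\eta^2)\le\zeta$. Together with \eqref{eq:atom} and $\|a+b\|^2\ge1/2$, this gives
\begin{equation}\label{eq:Z}
\Pr[|Z-t|\le2\eta]\ge\omega(S)-3\zeta\ge\beta/4,\qquad \Var Z\ge\zeta^2/2 .
\end{equation}

\emph{An independent sum with nearly the same cumulants.} The vector $a$ is determined before \textsc{Match} runs. So with probability at least $\exp(-(\log\ell)^{O(1)})$, the subspace $E$ contains a vector $a'$ as in Lemma~\ref{lem:match}. Suppose, for a contradiction, that $a'=0$ or that $a'/\|a'\|$ is quiet. Take independent mean-zero variables as follows:
\begin{itemize}[nosep]
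\item $Y_1$ is a translate of $\ip{a'}x$ with $x\sim Q$;
\item $Y_2$ is Gaussian with variance $\Var_Q\ip ax-\Var_Q\ip{a'}x\in[0,R]$;
\item $Y_3$ is a translate of $\ip bx$ with $x\sim\nu$.
\end{itemize}
Let $Y=Y_1+Y_2+Y_3$. By Claim~\ref{cl:chain} and Lemma~\ref{lem:match}, the first $d$ cumulants of $Y$ and of $Z-\E Z$ differ by at most $2^d\xi\le\xi_0$.

We have $\zeta^2\|a'\|^2\le\Var_Q\ip{a'}x\le R$. For even $j\le d$, Minkowski's inequality, \eqref{eq:quietQ} and \eqref{eq:round} give
\[
(\E Y^j)^{1/j}\le2\cdot\frac{\sqrt R}\zeta\cdot\frac{96j}\beta+\sqrt{Rj}+32j\le Aj .
\]
Thus Lemma~\ref{lem:moment} applies. By \eqref{eq:Z}, $Y$ has mass at least $\beta/4-\eta>\beta/8$ on some interval of length $6\eta$. Conditioning on any two of the summands shows that each of $Y_1,Y_2,Y_3$ also has mass above $\beta/8$ on some interval of that length.

\emph{The contradiction.} We have $\Var Y\ge\zeta^2/2-\xi_0\ge3\zeta^2/8$, so some summand has variance at least $\zeta^2/8$. If it is $Y_2$ or $Y_3$, it is log-concave. By Fact~\ref{fact:lc}.II, its mass on an interval of length $6\eta$ is at most $6\sqrt8\,\eta/\zeta\le6\zeta\le\beta/8$. If it is $Y_1$, then $\|a'\|\ge\zeta/\sqrt{8R}=\eta/\zeta$. An interval of length $6\eta$ then corresponds to one of length at most $6\zeta$ in the direction $a'/\|a'\|$. By \eqref{eq:quietQ}, its mass is at most $36\zeta/\beta\le\beta/8$. Both cases are contradictory, so $E$ contains a unit vector that is not quiet.
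\end{proof}

\section{Proofs for the main result and its application}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a cell $C$ \emph{improvable} if $e(C)>\tau$ and some $f\in\cH_K$ satisfies
\[
\Pr_\cD[x\in C,\ f(x)\ne y]\le(1-\mu/2)\,e(C).
\]
Such a cell is convex and has mass at least $\tau$. So $\cD(\cdot\mid x\in C)$ has a log-concave feature density, and it satisfies the hypotheses of Theorem~\ref{thm:weak} with $q\ge\tau$. Conditioning on $C$ rescales the potentials of all its subsets by the same factor. Hence each run of $\mathcal W$ returns, with constant probability, a direction that admits a drop of at least $cq\,\Phi_\cD(C)\ge c\tau\cdot\tau^\theta\ge\rho$.

There are at most $T$ rounds and $T+1$ cells. The following three events therefore hold together with probability $1-\delta$, at a cost polynomial in $n$, $1/\tau$ and $\log(1/\delta)$.
\begin{enumerate}[nosep,label=\Roman*.]
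\item In each round, such a direction is returned for every improvable cell.
\item All drops are estimated to within $\rho/4$. For each cell and direction this follows from uniform convergence over thresholds, since $|z^{\theta/2}-z'^{\,\theta/2}|\le|z-z'|^{1/4}$ on $[0,1]$.
\item The last sample estimates each $p_\pm(C)$ to within $\varepsilon/(4(T+1))$.
\end{enumerate}

By II, each split lowers $\sum_C\Phi_\cD(C)$ by at least $\rho/2$. This sum starts below one, so fewer than $T$ splits are made and the algorithm leaves the loop in Line 6. By I and II, no cell is improvable at that point.

Fix $f\in\cH_K$. By \eqref{eq:light}, the cells with $e(C)\le\tau$ have $\sum e(C)\le\tau^{1-\theta}=\varepsilon/2$. Since $(1-\mu/2)^{-1}\le1+\mu$, every other cell has $e(C)\le(1+\mu)\Pr_\cD[x\in C,\ f(x)\ne y]$. By III,
\[
l_\cD(\overline h)\le\sum_Ce(C)+\varepsilon/2\le(1+\mu)\,l_\cD(f)+\varepsilon .
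\]
Take the infimum over $f$. The bounds on size and time follow because $1/\tau$ and $T$ are $\varepsilon^{-O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $F\in\mathcal N_s$, and order its units topologically. Once we fix which of the first $i-1$ units are active, the input to unit $i$ is an affine function of $x$. The same holds for the output once all $s$ units are fixed. So for each $t$, the indicator $\one[F\ge t]$ is a Boolean function of at most $1+2+\dots+2^s<2^{s+1}$ halfspaces.

Let $M=\lceil6/\varepsilon\rceil$. For $i=1,\dots,M$, apply Theorem~\ref{thm:main} to the binary labels $y_i=\one[y\ge i/M]$, with $K=2^{s+1}$, accuracy $\varepsilon/2$ and failure probability $\delta/M$. Let $h_i$ be the resulting $\{0,1\}$-valued classifier, and put $h=\frac1M\sum_ih_i$. We have $|y-\frac1M\sum_iy_i|\le1/M$. Also, $\one[F(x)\ge i/M]\ne y_i$ for at most $M|F(x)-y|+1$ indices $i$. Hence, with probability $1-\delta$, every $F\in\mathcal N_s$ satisfies
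\[
\E|h-y|\le\frac1M+\frac1M\sum_i\Pr[h_i\ne y_i]\le\frac1M+(1+\mu)\Big(\E|F-y|+\frac1M\Big)+\frac\varepsilon2\le(1+\mu)\,\E|F-y|+\varepsilon .\qedhere
\]
\end{proof}

\end{document}
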